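# Synchronous response of spiking neuron ensembles with steep synapses: square-root and cube-root laws in the weak-noise limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** How strongly must $N$ noisy neurons be coupled in order to answer an input spike in synchrony? Hasegawa's dynamical mean-field theory of FitzHugh–Nagumo ensembles suggests a coupling proportional to $\sqrt N$. We solve this problem, without a Gaussian closure, for the rising edge of the response and for all-to-all excitatory synapses whose width is proportional to the noise amplitude. The weak-noise limit is taken first, and then $N\to\infty$. For every nondecreasing synaptic profile with integrable tails, the coupling which yields a prescribed synchronization ratio lies between the orders $(N\ln N)^{1/3}$ and $N^{1/2}$, and we obtain the best constants in both bounds. A step synapse attains the lower bound. A logistic sigmoid obeys the square-root law when the ratio $r$ of the voltage spread to its width is fixed. When $r^2$ is proportional to $\ln N$, the exponent falls from $1/2$ to $1/3$ through three explicit regimes. For the step synapse, strong coupling degrades the timing of the ensemble, and the smallest attainable jitter of an individual neuron is of order $N^{-1/4}(\ln N)^{-1/2}$ times its uncoupled value.

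## I. INTRODUCTION

A code based on firing times requires that these times be reproducible in the presence of noise. One way to achieve this is to pool many neurons. Pooling and synchronization have been shown to reduce the effect of independent noises in various models [1–3]. The usual gain is the factor $\sqrt N$ of the central-limit theorem, which for a class of synchronized oscillators does not depend on the form of the coupling [2].

Hasegawa [4] studied the response to a single spike of $N$ FitzHugh–Nagumo (FN) neurons, coupled through a sigmoid with total strength $w$. His dynamical mean-field (DMF) theory reduces the moment method of Rodriguez and Tuckwell [5] to eight equations, assuming weak noise and Gaussian state variables. His calculations led to three observations:

- The coupling needed for a given synchronization ratio appears to grow as $\sqrt N$, on the evidence of four sizes between 10 and 100.
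- The jitter of the ensemble-averaged voltage hardly depends on $w$.
- The jitter of an individual neuron decreases with $w$.

Weak noise, however, does not by itself make the ensemble Gaussian. The spread of the voltages must also be small compared with the width of the sigmoid. Otherwise the first few neurons to reach the threshold drive all the rest. It is then natural to ask whether $\sqrt N$ is the true cost of synchrony, and which synapse makes this cost smallest.

To our knowledge these questions have not been answered. Mean-field limit theorems for FN networks [6] keep the coupling and the synapse fixed as $N\to\infty$. The compression of time differences by a step synapse is known from the fast threshold modulation of Somers and Kopell [7], and the order of threshold crossings is known to affect the stability of synchrony [8]; these studies are deterministic. Reed, Blum and Mitchell [9] studied the jitter of a cell which counts independent inputs, with no feedback to those inputs.

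The purpose of this paper is to answer both questions for the rising edge of the response, in the limit where the noise and the synaptic width vanish together. The mechanism is as follows. Let $\kappa\gg1$ be the coupling divided by the speed at which an isolated neuron crosses the threshold. The coupling converts a common timing error into a voltage error $\kappa$ times larger, while it leaves the voltage differences almost unchanged. If all neurons set the timing, the error is of order $N^{-1/2}$, and synchrony needs $\kappa^2\approx N$. With a step synapse, only the first $N/\kappa$ neurons set it, and the condition becomes $\kappa^3\approx N$ up to a logarithm.

In Sec. II we obtain the weak-noise limit and its basic properties. In Sec. III we determine the required coupling, prove that the step is asymptotically the best profile, and calculate the resulting firing-time precision. Section IV gives conclusions and the limitations of the results. The longer derivations are in Appendices A–C.

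## II. NEURON ENSEMBLES

### A. Model

We adopt the ensemble of Ref. [4], with $N\ge2$ and $w\ge0$:

$$
dx_i=\Big[F(x_i)-y_i+\frac wN\sum_{j\ne i}G(x_j)+I(t)\Big]dt+\beta\,dB_i, \tag{1}
$$

$$
dy_i=(0.015\,x_i-0.003\,y_i)\,dt,\qquad x_i(0)=y_i(0)=0. \tag{2}
$$

Here $F(x)=0.5x(x-0.1)(1-x)$, the $B_i$ are independent Brownian motions, and $I(t)$ is a rectangular pulse. The threshold is $\theta=0.5$, and $\langle\cdot\rangle$ denotes the average over trials.

We assume throughout that **the orbit with $w=\beta=0$ first reaches $\theta$ at a time $t^*$ which is not an edge of the pulse, with a speed $v>0$.** This holds for the pulse of height 0.1 and width 10 used in Ref. [4]. Indeed, at a time $t$ after its onset we have $\dot x\ge0.098-0.0075t$ as long as $0\le x\le\theta$, so that $\theta$ is reached with positive speed before $t=7$.

Let $\beta^2\sigma^2$ be the variance of $x(t^*)$ given by the equations linearized about this orbit. We define

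$$
\delta t_0=\frac{\beta\sigma}{v},\qquad \kappa=\frac wv,\qquad \varepsilon=\frac\kappa N,\qquad \Lambda=1+\kappa-\varepsilon, \tag{3}
$$

so that $\delta t_0$ is the jitter of an isolated neuron to leading order. The synapse is taken in the form

$$
G(x)=g\Big(\frac{x-\theta}{\beta\sigma}\Big). \tag{4}
$$

A *profile* $g$ is the distribution function of any probability measure $\nu$ on the line with a finite first moment. We call it *smooth* if $\nu$ has a smooth density of compact support. The sigmoid of width $\alpha$ in Ref. [4] has the profile

$$
g_r(u)=\frac1{1+e^{-ru}},\qquad r=\frac{\beta\sigma}{\alpha}.
$$

The *step* is $g_\infty(u)=\mathbf 1_{u\ge0}$. Since the coupling is bounded and acts only on the noisy variables, Girsanov's theorem gives a solution of Eqs. (1) and (2), unique in law, for every profile.

With $X=N^{-1}\sum_i x_i$, the synchronization ratio of Ref. [4] is

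$$
S(t)=\frac{\operatorname{Var}X/\operatorname{Var}x_1-1/N}{1-1/N}. \tag{5}
$$

By exchangeability, it equals the correlation coefficient of $x_1(t)$ and $x_2(t)$.

### B. Weak-noise limit

Near the crossing we use the variables $s=(t-t^*)/\delta t_0$ and $u_i=(x_i-\theta)/(\beta\sigma)$. Their limit obeys the *volley equations*

$$
\frac{du_i}{ds}=1+\varepsilon\sum_{j\ne i}g(u_j),\qquad \lim_{s\to-\infty}[u_i(s)-s]=-\tau_i. \tag{6}
$$

The $\tau_i$ are independent standard Gaussian variables, which represent the firing times in the absence of coupling. Let $T_i$ be the zero of $u_i$, and $T_g$ that of $U=N^{-1}\sum_i u_i$. The state after the volley is described by

$$
\omega_i=\lim_{s\to\infty}[u_i(s)-\Lambda s],\qquad \Omega=\frac1N\sum_i\omega_i,\qquad S_+=\operatorname{Corr}(\omega_1,\omega_2). \tag{7}
$$

**Theorem 1.** *Fix $N$, $w$ and a profile $g$. Equation (6) has a unique solution, and the limits in Eq. (7) exist. Solutions with data $(\tau,g)$ and $(\tilde\tau,\tilde g)$ satisfy*

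$$
\sup_{s,i}|u_i(s)-\tilde u_i(s)|\le e^\kappa\Big(\max_i|\tau_i-\tilde\tau_i|+\kappa\|g-\tilde g\|_{L^1}\Big). \tag{8}
$$

*There is a time $t_1>t^*$ such that the following hold as $\beta\to0$.*

*(a) For each $s$, the rescaled voltages converge to $u(s)$ in law and with all moments.*

*(b) The first times at which $x_i$ and $X$ reach $\theta$, capped at $t_1$ and expressed in the variable $s$, converge in the same sense to $T_i$ and $T_g$.*

*(c) $S(t)\to0$ for $0<t<t^*$. For $t^*<t\le t_1$, $S(t)$ has a limit, which tends to $S_+$ as $t\downarrow t^*$.*

The proof is given in Appendix A. All later statements concern this limit. In particular, the local and global jitters of Ref. [4] become $\delta t_{o\ell}=\delta t_0\sqrt{\operatorname{Var}T_1}$ and $\delta t_{og}=\delta t_0\sqrt{\operatorname{Var}T_g}$.

### C. Properties of the volley equations

Exchangeability gives

$$
\frac{S_+}{1-S_+}=\frac{\operatorname{Var}\Omega}{D}-\frac1N,\qquad D=\frac12\langle(\omega_1-\omega_2)^2\rangle. \tag{9}
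$$

We therefore need the voltage differences and the dependence of $\Omega$ on each $\tau_j$. Let $s_j(a)$ be the time at which $u_j=a$, and put

$$
K(s)=\frac1N\sum_i g(u_i(s)),\qquad h(p)=\frac{(1+\kappa)p}{1+\kappa p}. \tag{10}
$$

Note that $h(0)=0$, $h(1)=1$, and $h'(p)=(1+\kappa)/(1+\kappa p)^2$ is nonincreasing.

**Lemma.** *Let $g$ be smooth. If $\tau_i\le\tau_j$, then $u_i-u_j$ is nonincreasing in $s$, and*

$$
e^{-\varepsilon}(\tau_j-\tau_i)\le u_i(s)-u_j(s)\le\tau_j-\tau_i. \tag{11}
$$

*The numbers $-\partial\Omega/\partial\tau_j$ are positive and sum to $\Lambda$. For $\varepsilon\le1$, with an absolute implied constant,*

$$
-N\frac{\partial\Omega}{\partial\tau_j}=1+\big[1+O(\varepsilon+N^{-1})\big]\,\kappa\int h'\big(K(s_j(a))\big)\,\nu(da). \tag{12}
$$

*Proof.* The difference $\Delta=u_i-u_j$ obeys $\Delta'=-\varepsilon[g(u_i)-g(u_j)]$, so it stays nonnegative and does not increase. Since $u_i'\ge1$, we have $s_j(a)-s_i(a)\le\Delta(s_j(a))$. Hence

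$$
\Delta(s)\le\Delta(\infty)+\varepsilon\int_{s_j(a)>s}\Delta(s_j(a))\,\nu(da).
$$

Gronwall's inequality gives $\Delta(-\infty)\le e^\varepsilon\Delta(\infty)$, which proves Eq. (11).

Next put $\pi_j(s)=\partial\Omega/\partial u_j(s)$ and $\Pi=\sum_j\pi_j$. The adjoint equation is

$$
-\pi_j'=\varepsilon g'(u_j)(\Pi-\pi_j),\qquad \pi_j(\infty)=1/N,
$$

and $\pi_j(-\infty)=-\partial\Omega/\partial\tau_j$. Thus every $\pi_j$ is positive and nonincreasing, and $\Pi\ge1$.

Because $u'$ solves the variational equation, $\sum_j\pi_ju_j'$ is constant, and its value at $s=\infty$ is $\Lambda$. Its value at $s=-\infty$ is the stated sum. With $m=1+\kappa K$ we have $m/(1+\varepsilon)\le u_j'\le m$, and therefore

$$
\Lambda/m\le\Pi\le(1+\varepsilon)\Lambda/m.
$$

Integrating the adjoint equation in the variable $a=u_j$, we get

$$
\pi_j(s)=\frac1N+\varepsilon\int_{a>u_j(s)}\frac{\Pi-\pi_j}{u_j'}\Big|_{s_j(a)}\,\nu(da).
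$$

This first shows that $\pi_j\le(N^{-1}+\varepsilon)\Pi$ at all times. The integrand is then $[1+O(\varepsilon+N^{-1})]\Lambda/m^2$. Since $\Lambda/(1+\kappa)=1+O(N^{-1})$, Eq. (12) follows. ∎

**From gradients to variances**

We use the Gaussian covariance identity [10,11]. Let $\tau'$ be an independent copy of the standard Gaussian vector $\tau$. For Lipschitz functions $Y$ and $\tilde Y$ of $\tau$,

$$
\operatorname{Cov}(Y,\tilde Y)=Q(\nabla Y,\nabla\tilde Y),\qquad
Q(f,\tilde f)=\int_0^1\big\langle f(\tau)\cdot\tilde f(c\tau+\sqrt{1-c^2}\,\tau')\big\rangle\,dc. \tag{13}
$$

The form $Q$ is symmetric, and the Hermite expansion gives

$$
|\langle f\rangle|^2\le Q(f,f)\le\langle|f|^2\rangle. \tag{14}
$$

The integrand in Eq. (13) is nonnegative for fields with nonnegative components. A small relative error in such a gradient thus produces only a small relative error in the variance.

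Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $\Phi_N$ be the empirical distribution function of the $\tau_i$. We denote by $\mathcal E$ the event

$$
\max_i|\tau_i|\le\ln N,\qquad |\Phi_N(z)-\Phi(z)|\le N^{-1/10}\big[\Phi(z)+N^{-2/3}\big]\quad\text{for all }z. \tag{15}
$$

Its complement has a probability smaller than any power of $1/N$. To see this, apply Bernstein's inequality at each point where $N\Phi(z)$ is an integer. Half of the allowed deviation is exceeded there with probability at most $2\exp(-\mathrm{const}\cdot N^{2/15})$. Monotonicity covers the other points at a cost of $1/N$, and the first condition follows from the Gaussian tail.

On $\mathcal E$, for $\kappa\le N^{2/3}$ and all $z$,

$$
1+\kappa\Phi_N(z)=\big[1+O(N^{-1/10})\big]\,[1+\kappa\Phi(z)]. \tag{16}
$$

For fields bounded by a fixed power of $N$, we may restrict both arguments in Eq. (13) to $\mathcal E$ with an error $O(N^{-10})$.

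## III. DEPENDENCE ON COUPLING, SIZE AND STEEPNESS

### A. Synchronous response

For a profile $g$ we define

$$
p(z)=\langle g(z-\tau_1)\rangle,\qquad
\psi(z)=\int h'\big(p(z+a)\big)\,\nu(da),\qquad
V(g,\kappa)=\operatorname{Var}\int_0^{\tau_1}\psi(z)\,dz. \tag{17}
$$

If $a$ has the law $\nu$ and is independent of $\tau_1$, then $p$ is the distribution function of $\tau_1+a$. Thus $p(\tau_1+a)$ is uniform on $[0,1]$, and $\langle\psi(\tau_1)\rangle=1$. We may regard $\psi(z)$ as the weight which the ensemble gives to a neuron whose uncoupled firing time is $z$. Equal weights would give $V=1$.

**Theorem 2.** *(a) For all $N$, $\kappa$ and $g$, the ratio $\operatorname{Corr}(u_1(s),u_2(s))$ is nondecreasing in $s$ and tends to $S_+$. Moreover,*

$$
\frac{S_+}{1-S_+}\ge\frac{\Lambda^2-1}{N}. \tag{18}
$$

*(b) As $N\to\infty$, uniformly over all profiles and $0\le\kappa\le N^{2/3}$,*

$$
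1+\frac{NS_+}{1-S_+}=\big[1+O(N^{-1/10})\big]\big[1+2\kappa+\kappa^2V(g,\kappa)\big]. \tag{19}
$$

*(c) For every profile and every $\kappa\ge0$,*

$$
1\le V(g,\kappa)\le V(g_\infty,\kappa)\le1+\kappa. \tag{20}
$$

*Proof.* In (a) and (b) we may assume that $g$ is smooth. Every profile is an $L^1$ limit of smooth ones, and both $u$ [by Eq. (8)] and $\psi$ converge uniformly under this approximation.

(a) The variational equation of Eq. (6) has nonnegative coefficients. Hence $-\partial U(s)/\partial\tau_j$ is nonnegative and nondecreasing in $s$, and so $\operatorname{Var}U(s)$ is nondecreasing by Eq. (13). The differences $|u_i-u_j|$ do not increase. The analogue of Eq. (9) at time $s$ now gives the monotonicity. The limit is $S_+$ because Eq. (8) makes the convergence in Eq. (7) hold in mean square.

By the Lemma and symmetry, $\langle\partial\Omega/\partial\tau_j\rangle=-\Lambda/N$. Equation (14) then gives $\operatorname{Var}\Omega\ge\Lambda^2/N$. Equation (11) gives $e^{-2\varepsilon}\le D\le1$, and Eq. (18) follows.

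(b) Put
$$
p_N(z)=\frac1N\sum_i g(z-\tau_i)=\int\Phi_N(z-a)\,\nu(da).
$$
On $\mathcal E$, Eq. (11) shows that $K(s_j(a))$ lies between the two values $p_N(\tau_j+a\pm2\varepsilon\ln N)$. Averaging Eq. (16) over $\nu$, we may replace $1+\kappa p_N$ by $1+\kappa p$ with a relative error $O(N^{-1/10})$.

For large $N$ we have $\phi\le2(\ln N)(\Phi+N^{-2/3})$ on the whole line. Averaging this over $\nu$ gives $\kappa p'/(1+\kappa p)\le2\ln N$. The shift by $2\varepsilon\ln N$ therefore costs a relative error $O(N^{-1/3}\ln^2N)$. On $\mathcal E$, Eq. (12) becomes

$$
-N\frac{\partial\Omega}{\partial\tau_j}=\big[1+O(N^{-1/10})\big]\,[1+\kappa\psi(\tau_j)].
$$

Both $-N\partial\Omega/\partial\tau_j$ and $1+\kappa\psi$ are everywhere nonnegative and $O(N^2)$. Equation (13) thus yields

$$
N\operatorname{Var}\Omega=\big[1+O(N^{-1/10})\big]\operatorname{Var}\Big[\tau_1+\kappa\int_0^{\tau_1}\psi\Big].
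$$

The last variance is $1+2\kappa+\kappa^2V$, by Gaussian integration by parts and $\langle\psi\rangle=1$. Since $D=1+O(\varepsilon)$, Eq. (9) gives Eq. (19).

(c) We use Eq. (13) in one dimension, where $V=Q(\psi,\psi)$. The outer inequalities follow from Eq. (14), since $\langle\psi\rangle=1$ and $0\le\psi\le1+\kappa$ for every profile.

The step has the weight $\psi_\infty=h'(\Phi)$. Both $\psi$ and $\psi_\infty$ are nonincreasing, and hence so is

$$
\chi(z)=\int_0^1\big\langle(\psi_\infty+\psi)(cz+\sqrt{1-c^2}\,\tau_1')\big\rangle\,dc.
$$

By the symmetry of $Q$,

$$
V(g_\infty,\kappa)-V(g,\kappa)
=\big\langle h'(\Phi(\tau_1))\chi(\tau_1)\big\rangle-\big\langle h'(p(\tau_1+a))\chi(\tau_1)\big\rangle.
$$

The two factors involving $h'$ have the same distribution. The first is a nonincreasing function of $\tau_1$, as is $\chi(\tau_1)$. The difference is therefore nonnegative by the rearrangement inequality. ∎

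**Coupling-strength dependence**

We need the behavior of $V$ for large $\kappa$. Below, $\sim$ means that the ratio tends to 1. For the step, put

$$
J_n(\kappa)=\operatorname{Var}\int_0^{\tau_1}[1+\kappa\Phi(z)]^{-n}dz.
$$

Appendix B shows that, as $\kappa\to\infty$,

$$
V(g_\infty,\kappa)=(1+\kappa)^2J_2\sim\frac{\kappa}{2\ln\kappa},\qquad J_1\sim\frac{\pi^2}{6\kappa\ln\kappa}. \tag{21}
$$

The sigmoid is treated in Appendix C. For fixed $r$,

$$
\lim_{\kappa\to\infty}V(g_r,\kappa)=\frac{e^{r^2}-1}{r^2}. \tag{22}
$$

If instead $r^2\sim\lambda\ln N$ and $\kappa=N^{\eta+o(1)}$, with constants $\lambda,\eta>0$, then $V=N^{\gamma+o(1)}$, where

$$
\gamma=\begin{cases}
\eta, & \eta\le\lambda/2,\\[2pt]
2\eta-\dfrac{(\eta+\lambda/2)^2}{2\lambda}, & \lambda/2\le\eta\le3\lambda/2,\\[6pt]
\lambda, & \eta\ge3\lambda/2.
\end{cases} \tag{23}
$$

**Ensemble-size dependence**

We now obtain the main result.

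**Theorem 3.** *Fix $0<S_0<1$ and put $N_0=NS_0/(1-S_0)$. For any choice of profiles, which may depend on $N$, there are couplings $w_N$ such that $S_+\to S_0$ as $N\to\infty$. Every such sequence satisfies*

$$
[1-o(1)]\Big(\frac23N_0\ln N\Big)^{1/3}\le\frac{w_N}{v}\le[1+o(1)]\,N_0^{1/2}. \tag{24}
$$

*(a) For the step, $w_N/v\sim(\frac23N_0\ln N)^{1/3}$.*

*(b) For the sigmoid with fixed $r\in(0,\infty)$,*

$$
\frac{w_N}{v}\sim\frac{r}{\sqrt{e^{r^2}-1}}\;N_0^{1/2}. \tag{25}
$$

*(c) For the sigmoid with $r^2\sim\lambda\ln N$, $0<\lambda<\infty$, we have $w_N/v=N^{\eta(\lambda)+o(1)}$, where*

$$
\eta(\lambda)=\begin{cases}
(1-\lambda)/2, & \lambda\le1/4,\\[2pt]
\frac72\lambda-\sqrt{12\lambda^2-2\lambda}, & 1/4\le\lambda\le2/3,\\[2pt]
1/3, & \lambda\ge2/3.
\end{cases} \tag{26}
$$

*Proof.* Since $V$ is continuous in $\kappa$ and $V\ge1$, the equation $\kappa^2V=N_0$ has a solution $\kappa\le N_0^{1/2}$. For this choice, Eq. (19) gives $S_+\to S_0$.

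Conversely, suppose that $S_+\to S_0$. Equation (18) gives the upper bound in Eq. (24). Equation (19) therefore applies, and it yields

$$
\kappa^2V(g,\kappa)\sim N_0.
$$

By Eq. (20), $\kappa\to\infty$. Equations (20) and (21) then give $\kappa^3\ge[2-o(1)]N_0\ln\kappa$, with asymptotic equality for the step. It follows that $\ln\kappa\ge[\frac13-o(1)]\ln N$, again with asymptotic equality for the step. This proves the lower bound and (a). Equation (22) gives (b).

For (c), every limit point $\eta$ of $\ln\kappa/\ln N$ lies in $[1/3,1/2]$ and satisfies $2\eta+\gamma=1$, with $\gamma$ from Eq. (23). The left side is strictly increasing in $\eta$, and the unique solution is Eq. (26). ∎

Part (a) and the limit $r\to0$ of Eq. (25) show that neither constant in Eq. (24) can be improved.

The three regimes of Eq. (26) reflect the origin of the synaptic current at the moment when it takes over from the intrinsic drive. For $\lambda<1/4$, both its mean and its variance come from the exponential tail of the sigmoid. For $1/4<\lambda<2/3$, the mean still comes from the tail, but the variance comes from neurons already at the threshold. For $\lambda>2/3$, these neurons supply both. The separate transitions of the first two moments resemble those known for the random-energy model and for sums of random exponentials [12].

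### B. Firing-time precision for the step synapse

For the step, Eq. (6) is explicitly solvable. With $Z(s)=s+\varepsilon\sum_j(s-T_j)_+$, we have

$$
u_i=Z-\tau_i-\varepsilon(s-T_i)_+,\qquad Z'=1+\kappa\Phi_N(Z).
$$

Hence $T_i=T(\tau_i)$, where $T$ is the inverse function of $Z$:

$$
T(z)=z-\int_{-\infty}^z\frac{\kappa\Phi_N(y)}{1+\kappa\Phi_N(y)}\,dy. \tag{27}
$$

Let $\tau_{(1)}<\dots<\tau_{(N)}$ be the ordered values. The $n$th gap between them is shortened by the factor $1+\kappa n/N$. Summing by parts, we get the mean firing time

$$
\bar T=\frac1N\sum_iT_i=\sum_{n=1}^N\Big[h\Big(\frac nN\Big)-h\Big(\frac{n-1}N\Big)\Big]\tau_{(n)}. \tag{28}
$$

The ensemble thus forms a weighted mean of order statistics. Such means are classical for fixed weight functions [13], and $h$ is the Marshall–Olkin transformation [14]. Here the weights move into the tail as $\kappa$ grows with $N$.

**Theorem 4.** *Let $g$ be the step, and let $N\to\infty$. If $\kappa\to\infty$ with $\kappa\le N^{2/3}$, then*

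$$
\Big(\frac{\delta t_{og}}{\delta t_0}\Big)^2\sim\frac{\kappa}{2N\ln\kappa},\qquad
\Big(\frac{\delta t_{o\ell}}{\delta t_0}\Big)^2\sim\frac1{2\ln\kappa}\Big(\frac{\pi^2}{3\kappa}+\frac\kappa N\Big). \tag{29}
$$

*The optimum over all excitatory couplings is*

$$
\inf_{w\ge0}\Big(\frac{\delta t_{o\ell}}{\delta t_0}\Big)^2\sim\frac{2\pi}{\sqrt{3N}\,\ln N}. \tag{30}
$$

*A sequence of couplings attains it asymptotically if and only if $w/v\sim\pi\sqrt{N/3}$.*

*Proof.* Let first $0\le\kappa\le N^{2/3}$. On $\mathcal E$, Eqs. (16), (27) and (28) give

$$
N\frac{\partial\bar T}{\partial\tau_j}=[1+o(1)]\,h'(\Phi(\tau_j)),\qquad
T_1-T_2=[1+o(1)]\int_{\tau_2}^{\tau_1}\frac{dz}{1+\kappa\Phi(z)},
$$

uniformly. The complement of $\mathcal E$ is negligible, because $0\le\partial\bar T/\partial\tau_j\le1$ and $|T_1-T_2|\le|\tau_1-\tau_2|$, while $J_1\ge(1+\kappa)^{-2}$. Equation (13) and exchangeability then yield

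$$
\operatorname{Var}\bar T\sim\frac{V(g_\infty,\kappa)}N,\qquad
\operatorname{Var}T_1\sim\frac{V(g_\infty,\kappa)}N+J_1. \tag{31}
$$

With Eq. (21), this proves the second relation in Eq. (29).

For the first relation, let $\bar\tau=N^{-1}\sum_i\tau_i$ and $z_g=Z(T_g)$. The condition $U(T_g)=0$ reads $z_g-\bar\tau=[z_g-T(z_g)]/N$. Since $0\le z-T(z)\le(z-\tau_{(1)})_+$, we get

$$
0\le z_g-\bar\tau\le\frac{\bar\tau-\tau_{(1)}}{N-1}.
$$

As $|T'|\le1$, this implies $\langle[T_g-T(0)]^2\rangle\le\langle z_g^2\rangle=O(1/N)$. Moreover,

$$
\frac{\partial T(0)}{\partial\tau_j}=\frac{\kappa}{1+\kappa}\,\mathbf 1_{\tau_j<0}\,\frac{\partial\bar T}{\partial\tau_j}.
$$

Since $h'\le1+\kappa$ and $h'(1/2)\le1$, each derivative of $\bar T-T(0)$ is $O(1/N)$ on $\mathcal E$. Its variance is therefore $O(1/N)$ by Eq. (14). The standard deviations of $T_g$ and $\bar T$ thus differ by $O(N^{-1/2})$, which is negligible when $\kappa\to\infty$.

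To prove Eq. (30), we first exclude $\kappa\ge\kappa_0=N^{2/3}$. Let $\psi_0$ be the step weight at $\kappa_0$, and put $Y=N^{-1}\sum_i\int_0^{\tau_i}\psi_0$. Equations (13) and (28) give

$$
\operatorname{Cov}(\bar T,Y)=\frac1N\Big\langle\sum_n\Big[h\Big(\frac nN\Big)-h\Big(\frac{n-1}N\Big)\Big]\chi_0(\tau_{(n)})\Big\rangle,
$$

where $\chi_0(z)=\int_0^1\langle\psi_0(cz+\sqrt{1-c^2}\,\tau_1')\rangle\,dc$ is nonincreasing. Since $h(p)$ is nondecreasing in $\kappa$, summation by parts shows that this covariance is also nondecreasing in $\kappa$. At $\kappa_0$ it equals $[1+o(1)]\operatorname{Var}Y$, by the gradient estimate above. The Cauchy–Schwarz inequality now gives, for all $\kappa\ge\kappa_0$,

$$
\operatorname{Var}T_1\ge\operatorname{Var}\bar T\ge[1-o(1)]\operatorname{Var}Y=N^{-1/3+o(1)}.
$$

This is much larger than the value in Eq. (30). Bounded $\kappa$ is excluded by Eq. (31) and $J_1\ge(1+\kappa)^{-2}$.

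In the remaining range, Eq. (29) shows that a variance $O(N^{-1/2})$ requires $\kappa=N^{1/2+o(1)}$, so that $2\ln\kappa\sim\ln N$. Minimizing $\pi^2/(3\kappa)+\kappa/N$ completes the proof. ∎

## IV. CONCLUSION AND DISCUSSION

We have obtained the weak-noise limit of an excitatory FN ensemble whose synaptic width is proportional to the noise amplitude. For the rising edge of the response and large $N$, the results are as follows:

(i) The square-root law suggested in Ref. [4] holds for the sigmoid at every fixed $r$, with the coefficient in Eq. (25). No profile requires a larger order of coupling.

(ii) The smallest possible order is $(N\ln N)^{1/3}$. The step attains it with the best constant, and sigmoids realize every exponent between $1/3$ and $1/2$.

(iii) The step synchronizes at the expense of precision. At the coupling of Theorem 3(a), $\delta t_{og}/\delta t_0$ is of order $(N\ln N)^{-1/3}$, compared with $N^{-1/2}$ for uncoupled neurons. The local jitter is smallest at $w/v\sim\pi\sqrt{N/3}$. Thus none of the three observations listed in Sec. I extends to the step synapse.

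These results do not conflict with the simulations of Ref. [4]. The values $\delta t_0\approx0.37$ and $\alpha=0.1$ used there, with the rough estimate $v\approx0.13$, give $r\approx0.5$. The coefficient in Eq. (25) is then about 0.94, close to the value 1 for equal weights. Large departures need a narrower sigmoid.

Our analysis has three limitations. First, $\beta\to0$ is taken before $N\to\infty$, and we have not determined how small $\beta$ must be for a given $N$. Second, a sigmoid whose width stays fixed as $\beta\to0$ changes the noise-free orbit before the crossing, and is not covered. Third, $S_+$ is the maximum of the synchronization ratio during the upward volley. The ratio in Ref. [4] also has a later peak, which we have not treated, so Eq. (25) is not a numerical prediction for the overall maximum reported there.

## APPENDIX A: PROOF OF THEOREM 1

**(1) The volley equations**

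Every component of a solution has slope at least 1. For two solutions put $E(s)=\sup_{s'\le s}\max_i|u_i(s')-\tilde u_i(s')|$. Let $m_j(a)$ be the earlier of the times at which $u_j$ and $\tilde u_j$ pass the level $a$. The later time follows within $E(m_j(a))$, so

$$
\int_{-\infty}^s|g(u_j)-\tilde g(\tilde u_j)|\,ds'\le\|g-\tilde g\|_{L^1}+\int_{m_j(a)<s}E(m_j(a))\,\nu(da). \tag{A1}
$$

Hence $E(s)\le E_0+\int_{(-\infty,s)}E\,d\mu$, where $E_0$ is the bracket in Eq. (8) and $\mu$ is a measure of mass $\kappa$. On iteration, the $n$th term is an integral over strictly ordered times and is at most $E_0\kappa^n/n!$. This proves Eq. (8) and uniqueness.

For smooth profiles, existence is elementary, since the coupling vanishes for very negative $s$. For a general profile we take smooth $L^1$ approximations. Their solutions converge uniformly by Eq. (8), and the estimate (A1) shows that the limit solves Eq. (6). The $\omega_i$ exist because $1-g$ is integrable at $+\infty$.

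**(2) Bounds for the stochastic equations**

Write $\mathbf z_i=(x_i,y_i)$ and $\mathbf e=(1,0)$, and let $\mathbf f$ be the drift of an isolated neuron, including $I(t)$. Let $\bar{\mathbf z}=(\bar x,\bar y)$ be the noise-free orbit with an additional current $w(1-1/N)$ switched on at $t^*$. The slope of $\bar x$ changes there from $v$ to $\Lambda v$. We have

$$
\mathbf z_i-\bar{\mathbf z}=\int_0^t[\mathbf f(\mathbf z_i)-\mathbf f(\bar{\mathbf z})]\,dt'+\beta(B_i+H_i)\,\mathbf e, \tag{A2}
$$

where

$$
H_i(t)=\frac{w}{N\beta}\sum_{j\ne i}\int_0^t\big[G(x_j)-\mathbf 1_{t'>t^*}\big]dt'.
$$

Let $M=1+\max_i\sup_{t\le t^*+1}|B_i(t)|$, and suppose that $\beta M\le c_1$ for a small constant $c_1$. Constants may depend on $N$, $w$ and $g$, but not on $\beta$ or on the Brownian paths. As long as $|\mathbf z_i-\bar{\mathbf z}|\le1$, Gronwall's inequality gives

$$
|\mathbf z_i(t)-\bar{\mathbf z}(t)|\le C\beta\Big(M+\sup_{t'\le t}|H_i(t')|\Big). \tag{A3}
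$$

By the crossing assumption, $\bar x(t)\le\theta-c_0(t^*-t)$ on $[0,t^*]$ for some $c_0>0$. Put $t_0=t^*-C_1\beta M$. As long as $t\le t_0$ and $\max_i|\mathbf z_i-\bar{\mathbf z}|\le c_0C_1\beta M/2$, we have

$$
x_j(t)\le\theta-\tfrac12c_0(t^*-t). \tag{A4}
$$

The integrability of $g$ at $-\infty$ then gives $|H_i|\le C$, independently of $C_1$. For large $C_1$, Eq. (A3) strictly improves the assumed bound on $|\mathbf z_i-\bar{\mathbf z}|$. Both that bound and Eq. (A4) therefore hold up to $t_0$.

Choose a small ball around $\bar{\mathbf z}(t^*)$ in which the first component of $\mathbf f$ is at least $v/2$ for times near $t^*$. The full drift is bounded there. If $t_1-t^*$ and $c_1$ are small enough, all $\mathbf z_j$ and $\bar{\mathbf z}$ stay in this ball on $[t_0,t_1]$. Since $wG\ge0$,

$$
x_j(t)\ge\theta+\tfrac12v(t-t^*)-C\beta M\qquad(t_0\le t\le t_1). \tag{A5}
$$

The integrability of $1-g$ at $+\infty$ now gives $|H_i|\le CM$. Hence $|\mathbf z_i-\bar{\mathbf z}|\le C\beta M$ on $[0,t_1]$. By Eqs. (A4) and (A5), the first crossings of all $x_i$ and of $X$ lie within $C\beta M$ of $t^*$.

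The event $\beta M>c_1$ has a probability smaller than any power of $\beta$. All moments of $\mathbf z_i(t)$ are bounded for $\beta\le1$ and $t\le t_1$, by Itô's formula and $\mathbf z\cdot\mathbf f\le C(1+|\mathbf z|^2)$. Thus $\mathbf q_i=(\mathbf z_i-\bar{\mathbf z})/\beta$ and the rescaled, capped firing times are bounded in every $L^p$. It remains to prove convergence in law.

**(3) Passage to the limit**

Take a sequence $\beta\to0$, driving paths which converge uniformly, and any corresponding solutions. Taylor's formula in Eq. (A2) gives, uniformly on $[0,t_1]$,

$$
\mathbf q_i=\int_0^tD\mathbf f(\bar{\mathbf z})\,\mathbf q_i\,dt'+(B_i+H_i)\,\mathbf e+o(1). \tag{A6}
$$

By Eq. (A4), $H_i(t)\to0$ boundedly for $t<t^*$. On this interval $\mathbf q_i$ therefore converges to the solution of the linear equation driven by $B_i$ alone. The integral term in Eq. (A6) converges uniformly up to $t^*$. We denote the first component of that linear solution at $t^*$ by $-\sigma\tau_i$. For Brownian paths, these $\tau_i$ are independent standard Gaussians.

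For the rescaled voltages $u_i^\beta$, Eq. (A6) becomes

$$
u_i^\beta(s)=s-\tau_i+\varepsilon\sum_{j\ne i}\int_{-t^*/\delta t_0}^s g(u_j^\beta)\,ds'+o(1),
$$

locally uniformly in $s$. The lower tail of the integral is uniformly small by Eq. (A4). The Arzelà–Ascoli theorem gives subsequential limits, and each of them has slopes at least 1. Such a limit meets the discontinuities of $g$ at only countably many times, so it solves Eq. (6) by dominated convergence.

By uniqueness, $u^\beta\to u$ locally uniformly. The first crossing times converge too, since the limits are strictly increasing and no crossing precedes $t_0$.

Equation (A5) controls the upper tail and gives $H_i(t)\to\sigma(\omega_i+\tau_i)$ for $t^*<t\le t_1$. By Eq. (A6), $\mathbf q_i(t)$ converges on this interval as well. Its limit is bounded by $CM$, and the first component tends to $\sigma\omega_i$ as $t\downarrow t^*$.

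These limits depend continuously on the driving paths and hold along every convergent sequence of paths. They are therefore uniform on compact sets of paths, and tightness of the Wiener measure gives convergence in law. With the moment bounds, this proves (a)–(c). ∎

## APPENDIX B: DERIVATION OF EQ. (21)

For bounded $f$, the covariance of the indicators $\mathbf 1_{\tau_1>y}$ and $\mathbf 1_{\tau_1>z}$ gives

$$
\operatorname{Var}\int_0^{\tau_1}f=2\iint_{y<z}f(y)f(z)\,\Phi(y)[1-\Phi(z)]\,dy\,dz.
$$

Put $\ell(p)=\phi(\Phi^{-1}(p))/p$. Gaussian tail estimates give $\ell(p)\sim\sqrt{2\ln(1/p)}$ as $p\to0$, and $\ell(p)\ge(1-p)/C$ on $(0,1)$. For $n=1,2$,

$$
J_n=2\iint_{0<p<q<1}\frac{(1-q)\,dp\,dq}{q\,\ell(p)\ell(q)(1+\kappa p)^n(1+\kappa q)^n}.
$$

The region $q>\kappa^{-1/2}$ contributes at most

$$
C\int_{\kappa^{-1/2}}^1\frac{dq}{\kappa q^2}\int_0^q\frac{dp}{(1+\kappa p)(1-p)}=O(\kappa^{-3/2}\ln\kappa).
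$$

In the remaining region we set $x=\kappa p$ and $y=\kappa q$. The factor $2\ln\kappa/[\ell(p)\ell(q)]$ is bounded there, and it tends to 1 for fixed $x$ and $y$. Dominated convergence gives

$$
2\kappa\ln\kappa\;J_n\longrightarrow2\iint_{0<x<y}\frac{dx\,dy}{y(1+x)^n(1+y)^n}.
$$

For $n=2$ and $n=1$, respectively, the right side equals

$$
2\int_0^\infty\frac{dy}{(1+y)^3}=1,\qquad 2\int_0^\infty\frac{\ln(1+y)}{y(1+y)}\,dy=\frac{\pi^2}3.
$$

This proves Eq. (21).

## APPENDIX C: DERIVATION OF EQS. (22) AND (23)

For $g=g_r$ we have

$$
\psi(z)=\int h'(p(y))\,g'(y-z)\,dy,\qquad |\psi'|\le r\psi, \tag{C1}
$$

where the inequality follows from $|g''|\le rg'$. Norms in this appendix refer to the standard Gaussian measure.

**(1) Fixed $r$**

As $y\to-\infty$, $p(y)\sim e^{ry+r^2/2}$. We substitute $y=y_\kappa+t$ in Eq. (C1), where $\kappa e^{ry_\kappa+r^2/2}=1$. Fatou's lemma gives

$$
\liminf_{\kappa\to\infty}\psi(z)\ge e^{-rz-r^2/2}\int\frac{re^{rt}\,dt}{(1+e^{rt})^2}=e^{-rz-r^2/2}.
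$$

Both $\psi$ and the right side have mean 1, so $\psi$ converges to the right side in $L^1$. Monotonicity gives $\psi(0)\le2$, and Eq. (C1) then gives $\psi(z)\le2e^{r|z|}$. The convergence therefore holds in $L^2$. By Eq. (14),

$$
V\longrightarrow\operatorname{Var}\big(e^{-r\tau_1-r^2/2}/r\big)=\frac{e^{r^2}-1}{r^2}.
$$

**(2) Growing $r$**

Let $r^2\sim\lambda\ln N$ and $\kappa=N^{\eta+o(1)}$. Equation (14) gives $V\le\|\psi\|_2^2$. For a lower bound, restrict Eq. (13) to $1-c\le(\ln N)^{-2}$, $|\tau_1|\le\ln N$ and $|\tau_1'|\le1$. The two arguments of $\psi$ then differ by $O(1/\ln N)$, so the ratio of the two values tends to 1 by Eq. (C1). The region $|\tau_1|>\ln N$ contributes $o(1)$ to $\|\psi\|_2^2\ge1$. Hence

$$
V=N^{o(1)}\|\psi\|_2^2. \tag{C2}
$$

Put $P_n(y)=\langle g(y-\tau_1)^n\rangle$, so that $P_1=p$, and define $y_0$ by $p(y_0)=1/\kappa$. The part $y<y_0$ of Eq. (C1) gives $\psi(z)\ge\frac\kappa4g(y_0-z)$.

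For an upper bound, we use $g'=rg(1-g)$ and the Cauchy–Schwarz inequality to get

$$
\frac{d}{dy}\ln\frac{P_2}{P_1^2}=2r\Big(\frac{P_2}{P_1}-\frac{P_3}{P_2}\Big)\le0.
$$

Since $P_2$ itself is increasing, $\sqrt{P_2(y)}\le[1+\kappa p(y)]\sqrt{P_2(y_0)}$ for all $y$. Integration by parts in Eq. (C1) gives

$$
\psi(z)=h'(1)+\int g(y-z)\,|h''(p(y))|\,dp(y).
$$

We apply Minkowski's inequality, noting that $\int_0^1(1+\kappa p)|h''(p)|\,dp=2\kappa$ and $h'(1)\le1\le\kappa\sqrt{P_2(y_0)}$. Together with the lower bound, this yields

$$
\tfrac14\kappa\sqrt{P_2(y_0)}\le\|\psi\|_2\le3\kappa\sqrt{P_2(y_0)}. \tag{C3}
$$

Finally, $g(u)$ lies between $\frac12\min(1,e^{ru})$ and $\min(1,e^{ru})$. Within a factor $2^n$, $P_n(-z)$ thus equals

$$
\Phi(-z)+e^{n^2r^2/2-nrz}\,\Phi(z-nr).
$$

For $n=1,2$ and $z\sim\zeta\sqrt{\ln N}$ with $\zeta>0$, this is $N^{-e_n(\zeta)+o(1)}$, where

$$
e_n(\zeta)=\begin{cases}\zeta^2/2,&\zeta\le n\sqrt\lambda,\\ n\sqrt\lambda\,\zeta-n^2\lambda/2,&\zeta\ge n\sqrt\lambda.\end{cases}
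$$

By monotonicity, $y_0\sim-\zeta\sqrt{\ln N}$ with $e_1(\zeta)=\eta$. This gives $\zeta=\sqrt{2\eta}$ for $\eta\le\lambda/2$, and $\zeta=(\eta+\lambda/2)/\sqrt\lambda$ otherwise. Equations (C2) and (C3) give $\gamma=2\eta-e_2(\zeta)$, which is Eq. (23).

## REFERENCES

[1] X. Pei, L. Wilkens and F. Moss, Phys. Rev. Lett. **77**, 4679 (1996).

[2] D. J. Needleman, P. H. E. Tiesinga and T. J. Sejnowski, Physica D **155**, 324 (2001).

[3] N. Tabareau, J.-J. Slotine and Q.-C. Pham, PLoS Comput. Biol. **6**, e1000637 (2010); arXiv:0801.0011.

[4] H. Hasegawa, *Dynamical mean-field theory of spiking neuron ensembles: response to a single spike with independent noises*, Phys. Rev. E **67**, 041903 (2003); cond-mat/0206135.

[5] R. Rodriguez and H. C. Tuckwell, Phys. Rev. E **54**, 5585 (1996).

[6] J. Baladron, D. Fasoli, O. Faugeras and J. Touboul, J. Math. Neurosci. **2**, 10 (2012); M. Bossy, O. Faugeras and D. Talay, *ibid.* **5**, 19 (2015).

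[7] D. Somers and N. Kopell, Biol. Cybern. **68**, 393 (1993).

[8] S. Coombes, Y. M. Lai, M. Şayli and R. Thul, Eur. J. Appl. Math. **29**, 869 (2018).

[9] M. C. Reed, J. J. Blum and C. C. Mitchell, J. Comput. Neurosci. **13**, 35 (2002).

[10] C. Houdré, V. Pérez-Abreu and D. Surgailis, J. Fourier Anal. Appl. **4**, 651 (1998).

[11] S. Chatterjee, *Superconcentration and Related Topics* (Springer, Cham, 2014).

[12] B. Derrida, Phys. Rev. B **24**, 2613 (1981); G. Ben Arous, L. V. Bogachev and S. A. Molchanov, Probab. Theory Relat. Fields **132**, 579 (2005).

[13] H. Chernoff, J. L. Gastwirth and M. V. Johns, Ann. Math. Statist. **38**, 52 (1967).

[14] A. W. Marshall and I. Olkin, Biometrika **84**, 641 (1997).
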